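\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\f}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\law}{Law}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
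\newtheorem{example}[theorem]{Example}

\title{On the optimal compression of Gaussian sample covariance matrices with one spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be the sample covariance matrix of $N$ Gaussian vectors in $\R^M$, with $\log M\asymp\log N$, whose population covariance has one spike of known strength and uniformly random direction $\f v$. We determine how much information about $\f v$ an arbitrary summary of $Q$ of length $B$ can retain, in three regimes where the top eigenvector $\f\xi_1$ of $Q$ is asymptotically orthogonal to $\f v$.

In the first regime, $M\asymp N$ and the spike stays below the BBP transition. For $2M\log M\le B=O(M^2)$ we prove that an approximate eigenbasis chosen from a random codebook is an optimal summary, up to $O(M\log M)$ in length and $O(\sqrt{B/M})$ in information. If the parameters converge and $M\log M\ll B\ll M^2$, the optimum is $(\kappa+o(1))B/M$ with an explicit $\kappa$. In the other two regimes, $M/N$ grows polynomially or the spike is polynomially close to the transition. There, for $B$ in an explicit range, it is optimal to quantize the principal components one at a time, and the optimum is given by water-filling over their biases towards $\f v$. In these two regimes we also find the exact asymptotic minimax risk of one-round distributed principal component analysis, and show that a squared overlap $q$ costs $(1+o(1))\frac{q}{1-q}\frac{M}{2\E\scalar{\f v}{\f\xi_1}^2}$ nats of communication. The main new tool is a lower bound on the entropy of a mixture of centred Gaussian measures in terms of the posterior covariance after $O(\log M)$ samples.
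\end{abstract}

\section{Introduction}

Principal component analysis is a method of compression. One replaces a large sample covariance matrix by some of its eigenvectors, hoping to keep what the data say about the population. In this paper we ask whether anything better can be done. Among all summaries of a given length, with no restriction on their form or on the time needed to compute them, which one retains the most information about the leading population eigenvector, and how much does it retain?

The question is most delicate when the signal is so weak that every sample eigenvector is almost orthogonal to it. Bloemendal, Knowles, Yau, and Yin \cite{BKYY} discovered that the sample eigenvectors are nevertheless biased towards such a signal, even when it creates no outlier, and they computed the bias. We show that this bias is what an optimal summary records, and that its size determines the optimum.

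\subsection{Definition of model}
Let $X$ be an $M\times N$ matrix of independent centred Gaussian entries of variance $(MN)^{-1/2}$. With the normalization of \cite{BKYY}, set
\begin{equation}\label{model}
Q:=\Sigma^{1/2}XX^*\Sigma^{1/2},\qquad \Sigma:=1+\phi^{1/2}d\,\f v\f v^*,\qquad \phi:=M/N,
\end{equation}
where $\f v\in\R^M$ is a unit vector. We abbreviate
\[
K:=M\wedge N,\qquad \sigma:=1+\phi^{1/2}d,\qquad \alpha:=|d-1|.
\]
We fix a small $\tau>0$ and assume throughout that
\begin{equation}\label{standing}
\tau\le d\le\tau^{-1},\qquad M^{2\tau}\le N\le M^{1/\tau}.
\end{equation}
In particular $M\asymp\sigma^2K$. The strength $d$ is known. Unless stated otherwise, $\f v$ is uniformly distributed on the sphere and independent of $X$. The eigenvalues of $Q$ are $\mu_1\ge\dots\ge\mu_M$, with unit eigenvectors $\f\xi_1,\dots,\f\xi_M$.

A \emph{summary of length $B$} is a random variable $Z$ which takes at most $e^B$ values and is computed from $Q$ and independent randomness. Thus length and information are measured in nats. Since $Q$ is a sufficient statistic, nothing is gained by letting $Z$ depend on the individual samples. Our main object is
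\[
\cI(B):=\sup\bigl\{I(\f v;Z): Z\text{ is a summary of length }B\bigr\},
\]
where $I$ denotes mutual information.

We also consider \emph{one-round distributed estimation}. Each of $L$ sites holds a copy of $Q$, and the copies are independent given $\f v$. Each site sends a summary to a centre, which outputs a unit vector $\hat{\f v}$. All parties may use shared randomness that is independent of the data. The minimax risk for summaries of length $B$ is
\[
\mathcal R(L,B):=\inf\,\sup_{\f v}\,\E_{\f v}\bigl[1-\scalar{\hat{\f v}}{\f v}^2\bigr].
\]
For $q\in(0,1)$, let $\mathcal C(q)$ be the least total length of the summaries, over any number of sites and any individual lengths, for which one can have $\E_{\f v}\scalar{\hat{\f v}}{\f v}^2\ge q$ for every $\f v$.

\subsection{Sketch of the behaviour of the posterior}
The bulk spectrum of $Q$ fills $[\gamma_-,\gamma_+]$, where $\gamma_\pm:=\phi^{1/2}+\phi^{-1/2}\pm2$. The BBP transition \cite{BBP} occurs at $d=1$, in a window of width $K^{-1/3}$. Above it, $\mu_1$ is an outlier near $\theta(d)$ and $\scalar{\f v}{\f\xi_1}^2$ is close to $u(d)$, where
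\[
\theta(d):=\phi^{1/2}+\phi^{-1/2}+d+d^{-1},\qquad u(d):=\frac{\sigma(1-d^{-2})}{\phi^{1/2}\theta(d)}.
\]
Below it, $\scalar{\f v}{\f\xi_1}^2$ is asymptotically $\sigma M^{-1}(1-d)^{-2}$ times a $\chi_1^2$ variable \cite[Theorem 2.20]{BKYY}.

The following picture is heuristic. Given $Q$, a subcritical $\f v$ resembles a centred Gaussian vector whose principal axes are the $\f\xi_a$ and whose variances are the biases of the $\f\xi_a$. Given only a summary, $\f v$ is therefore a mixture of Gaussian vectors. One has to decide whether such a mixture can be much more informative than a covariance matrix, and then to count the nats needed to make the covariance anisotropic. Creating an anisotropy of order one in a single direction costs of order $M$ nats. This suggests that $\cI(B)\asymp B/M$ when $\phi\asymp1$ and $d<1$ is fixed, and that the ratio diverges at the transition.

\subsection{Summary of previous related results}
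The spiked model is due to Johnstone \cite{Joh}. The overlap of an outlier eigenvector was found by Paul \cite{Paul}. The behaviour of non-outlier eigenvectors, near the transition and for general $\phi$, is from \cite{BKYY}, which relies on the isotropic law of \cite{BEKYY}.

One-round distributed principal component analysis was studied by Garber, Shamir, and Srebro \cite{GSS} and by Fan, Wang, Wang, and Zhu \cite{FWWZ}, who average the local spectral projections. The efficiency of this procedure in the spiked model is examined in \cite{Few}. Our decoder in Section \ref{sec:codes} is the same averaging procedure. These works analyse particular algorithms. Lower bounds on communication for worst-case matrices are proved in \cite{BWZ}. Closer to our setting, Price and Xun \cite{PX} bound, up to a constant factor, the information that a short summary carries about one vector hidden among Gaussian samples.

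General lower bounds for estimation under communication constraints are based on data processing inequalities \cite{BGMNW} or on Fisher information \cite{BHO,BO}. From the latter works we take the idea of combining a bound on the Fisher information of a summary with the van Trees inequality. Their bounds hold at each value of the parameter, and such a bound cannot be sharp here. Indeed, a coarse description of $Q\f v$, of length $O(M)$, already carries a constant fraction of the Fisher information at the point $\f v$. One has to use that the encoder does not know $\f v$.

The function $\cI$ is an instance of the information bottleneck \cite{TPB}, and $\mathcal C$ is an instance of the CEO problem \cite{VB}. When the signal and the observation are jointly Gaussian, these problems were solved in \cite{CGTW} and \cite{Ooh}. Water-filling and the factor $q/(1-q)$ are familiar from that case. In our model the signal enters through the covariance, and $\E[\f v\,|\,Q]=0$.

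\subsection{Overview of results}
We consider the following regimes, always under \eqref{standing}.
\begin{itemize}
\item[(P)] \emph{Proportional and subcritical:} $\tau\le\phi\le\tau^{-1}$ and $d\le1-\tau$.
\item[(H)] \emph{High-dimensional:} $\phi\ge M^\tau$. Here we set $B_{\max}:=MK\log M$.
\item[(C)] \emph{Near-critical:} $|d-1|\le M^{-\tau}$. Here we set $B_{\max}:=M^{1-\tau}K$.
\end{itemize}
In regime (P), Theorem \ref{thm:basis} identifies an optimal summary for lengths from $2M\log M$ up to order $M^2$, and Theorem \ref{thm:kappa} computes $\cI(B)$ for $M\log M\ll B\ll M^2$. The key step is Proposition \ref{prop:mixture}, a general inequality for mixtures of Gaussian measures.

In regimes (H) and (C), Theorem \ref{thm:water} gives $\cI(B)$ and $\mathcal R(L,B)$ up to a factor $1+o(1)$, for every $L$ and for $M^{1-\tau/10}\le B\le B_{\max}$. It holds on both sides of the transition and inside the critical window. Corollary \ref{cor:cost} gives $\mathcal C(q)$. The key step is to reveal to the decoder many independent samples from the posterior, which reduces the problem to the quantization of a random frame.

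We treat only Gaussian data and a single spike. Our encoders search exponentially large codebooks, and we make no claim about their running time. We do not determine the risk in regime (P), and we do not treat a fixed $d>1$ with $\phi\asymp1$.

\subsection*{Conventions}
The large parameter is $M$. The constants $c,C$ may depend on $\tau$, and all $o(1)$ terms are deterministic unless we speak of convergence in probability. An event holds \emph{with high probability} if, for every fixed $D$, it has probability at least $1-M^{-D}$ for large $M$. We write $Y\prec Y'$ or $Y=O_\prec(Y')$ if $|Y|\le M^\e Y'$ with high probability for every fixed $\e>0$. We write $\cD(\cdot\|\cdot)$ for relative entropy, $\cW$ for the quadratic Wasserstein distance, and $\cN(T)$ for the centred Gaussian law with covariance $T$.

\section{Results}

As we shall see in Section \ref{sec:posterior}, the posterior covariance of $\f v$ has the same eigenvectors as $Q$:
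\begin{equation}\label{defT}
T:=M\,\E[\f v\f v^*\,|\,Q]=M\sum_{a=1}^Mp_a\,\f\xi_a\f\xi_a^*,\qquad p_a:=\E\bigl[\scalar{\f v}{\f\xi_a}^2\,\big|\,\mu_1,\dots,\mu_M\bigr].
\end{equation}
We call $p_a$ the \emph{bias} of $\f\xi_a$. Let
\[
\varrho(\dd x):=\frac{\sqrt{[(x-\gamma_-)(\gamma_+-x)]_+}}{2\pi\phi^{1/2}x}\,\dd x+(1-\phi^{-1})_+\,\delta_0(\dd x)
\]
be the Marchenko-Pastur law. For $a\le K$ define $\gamma_a\in[\gamma_-,\gamma_+]$ by $\varrho([\gamma_a,\gamma_+])=a/M$, and for $a>K$ set $\gamma_a:=0$. Define
\[
\hat p_a:=\frac{\sigma}{Md\,(\theta(d)-\gamma_a)},\qquad\text{except that}\quad\hat p_1:=u(d)\quad\text{if }d>1.
\]
The next statement is a conditional version of the results of \cite{BKYY}. It makes the formulas below explicit.

\begin{proposition}[Biases]\label{prop:bias}
Fix $\e>0$. With high probability, $p_a=(1+o(1))\hat p_a$ for all $a$ satisfying $a+K\alpha^3\ge K^\e$.
\end{proposition}

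\subsection{The proportional regime}
For an orthogonal matrix $U$ define
\[
F(U):=-\frac12\sum_{j=1}^M\log\,(U^*TU)_{jj}.
\]
Since $\tr T=M$, we have $F\ge0$. By Hadamard's inequality, $F$ is maximal when the columns of $U$ are the principal components. Let $U_1,U_2,\dots$ be independent Haar matrices in $\SO(M)$, independent of $Q$, and set
\[
G(B):=\E\max_{i\le e^B}F(U_i).
\]

\begin{theorem}[Approximate eigenbases are optimal]\label{thm:basis}
Suppose that (P) holds and that $2M\log M\le B\le\tau^{-1}M^2$. Then
\[
G(B-2M\log M)-C\;\le\;\cI(B)\;\le\;G(B+CM\log M)+C\sqrt{B/M}.
\]
The lower bound is attained by sending the index $i$ that maximizes $F(U_i)$, together with the rounded diagonal entries of $U_i^*TU_i$.
\end{theorem}

Suppose now that $\phi$ and $d$ converge. For the limiting values, let $\rho$ be the image of $\varrho$ under $x\mapsto\sigma/(d(\theta(d)-x))$. It has mean one. Let $[t_-,t_+]$ be the convex hull of its support, so that $t_+=\sigma/(1-d)^2$. Define
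\begin{equation}\label{defkappa}
R(t):=\sup_\lambda\frac12\int\log\bigl(1-\lambda(s-t)\bigr)\rho(\dd s),\qquad
\kappa:=\sup_{t\in(t_-,t_+)\setminus\{1\}}\frac{t-1-\log t}{2R(t)},
\end{equation}
where $\lambda$ ranges over the real numbers with $1-\lambda(s-t)>0$ for all $s\in[t_-,t_+]$. If $V$ is the variance of $\rho$, then $R(t)\sim(t-1)^2/(4V)$ as $t\to1$. Hence $0<V\le\kappa<\infty$.

\begin{theorem}[Information per nat]\label{thm:kappa}
Suppose that (P) holds, that $\phi$ and $d$ converge, and that $B/(M\log M)\to\infty$ and $B/M^2\to0$. Then
\[
\cI(B)=(\kappa+o(1))\,\frac BM.
\]
\end{theorem}

\begin{remark}
By Theorem \ref{thm:kappa} and monotonicity, $\cI(B)\ge cB/M$ for $M\log M\ll B\le\tau^{-1}M^2$. In this range both errors in Theorem \ref{thm:basis} are of lower order.
\end{remark}

\subsection{The high-dimensional and near-critical regimes}
Here the largest biases are much greater than $1/M$, and the principal components may be quantized separately. Define
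\begin{equation}\label{defPhi}
\Phi(p;B):=\max\biggl\{\sum_{a\le K}p_a\bigl(1-e^{-2B_a/M}\bigr): B_a\ge0,\ \sum_aB_a\le B\biggr\},\qquad\Phi(B):=\E\,\Phi(p;B).
\end{equation}
The maximizer is the water-filling allocation $B_a=\frac M2\log_+(p_a/p_*)$, where the level $p_*$ is fixed by $\sum_aB_a=B$. The function $B\mapsto\Phi(p;B)$ is concave and vanishes at zero.

\begin{theorem}[Water-filling]\label{thm:water}
Suppose that (H) or (C) holds and that $M^{1-\tau/10}\le B\le B_{\max}$. Then, uniformly in $L\ge1$,
\[
\cI(B)=(1+o(1))\,\frac M2\,\Phi(B),\qquad\mathcal R(L,B)=\frac{1+o(1)}{1+L\,\Phi(B)}.
\]
Both are attained by summaries that consist of separately quantized principal components.
\end{theorem}

\begin{corollary}[Cost of communication]\label{cor:cost}
Suppose that (H) or (C) holds, and fix $q\in(0,1)$. Then
\[
\mathcal C(q)=(1+o(1))\,\frac q{1-q}\,\frac M{2\,\E\scalar{\f v}{\f\xi_1}^2}.
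\]
\end{corollary}

\begin{example}
Assume (H) or (C), and $\alpha\ge K^{-1/3+\tau}$. By Proposition \ref{prop:bias},
\[
\frac{1-q}q\,\mathcal C(q)\sim\frac{M^2(1-d)^2}{2\sigma}\quad(d<1),\qquad\frac{1-q}q\,\mathcal C(q)\sim\frac M{2u(d)}\quad(d>1).
\]
If $\phi\asymp1$ and $\alpha\le K^{-1/3}$, then $\mathcal C(q)=M^{4/3+o(1)}$ by Lemma \ref{lem:envelope} below. Thus, in regime (C) with $\phi\asymp1$, the cost passes from order $M^2\alpha^2$ through $M^{4/3+o(1)}$ to order $M/\alpha$ as $d$ crosses the transition.
\end{example}

\begin{example}
Let $d=1$ and $M^{1+\tau}\le B\le M^{1-\tau}K$. Put $y:=(\gamma_+-\gamma_a)^{1/2}$. Near the edge the indices $a$ have density $2My^2/(\pi\sigma^2)$ in $y$, and $\hat p_a=\sigma/(My^2)$. For small $\e$ the first $K^\e$ indices are negligible by Lemma \ref{lem:envelope}. Filling up to $y=s$ gives $B\sim2M^2s^3/(9\pi\sigma^2)$ and $\Phi(B)\sim4s/(3\pi\sigma)$. Hence the information at the transition follows a cube root law:
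\[
\cI(B)\sim\biggl(\frac{4MB}{3\pi^2\sigma}\biggr)^{1/3}.
\]
\end{example}

\section{Preliminaries}

\subsection{The posterior law and the Fisher information}\label{sec:posterior}
Set $h:=d/\sigma=(\phi^{1/2}+d^{-1})^{-1}$. Given $\f v$, the law of $Q$ has density $\sigma^{-N/2}\exp(\frac{Mh}2\scalar{\f v}{Q\f v})$ with respect to its law for $\Sigma=1$. Write $Q=O\Lambda O^*$, where $\Lambda=\diag(\mu_a)$ and $O=(\f\xi_1,\dots,\f\xi_M)$ is chosen uniformly among the matrices in $\SO(M)$ with this property. Define
\[
\f x:=O^*\f v,\qquad S:=1-h(\theta(d)-\Lambda).
\]
By orthogonal invariance, $\Lambda$ is independent of $\f v$. Conditionally on $\Lambda$, the following hold for any summary $Z$.
\begin{itemize}
\item[(i)] $O$ is Haar distributed.
\item[(ii)] $\f x$ is independent of $(O,Z)$, with density proportional to $\exp(\frac M2\scalar{\f x}{S\f x})$ on the sphere.
\end{itemize}
The law of $\f x$ is invariant under sign changes of its coordinates, which gives \eqref{defT}. Since $\scalar{\f v}{Q\f v}=\sigma\phi^{-1/2}\chi_N^2/N$, we have
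\begin{equation}\label{xSx}
\scalar{\f x}{S\f x}=d\phi^{-1/2}\bigl(\chi^2_N/N-1\bigr)=O_\prec(M^{-1/2}),\qquad\E\scalar{\f x}{S\f x}^2=2d^2/M.
\end{equation}
Write $\E_\Lambda$ for expectation given $\Lambda$. Applying the rotation field $x_b\partial_a-x_a\partial_b$ to $x_ax_b$ and integrating by parts, we get
\begin{equation}\label{ward}
p_a-p_b=Mh(\mu_a-\mu_b)\,\E_\Lambda x_a^2x_b^2.
\end{equation}
In particular $p_1\ge\dots\ge p_M$.

Let $\P_{\f v}(z)$ be the probability that $Z=z$ given $\f v$, and let $\nabla$ be the spherical gradient in $\f v$. The averaged Fisher information of $Z$ is
\begin{equation}\label{defJ}
J(Z):=\E|\nabla\log\P_{\f v}(Z)|^2=M^2\,\E\bigl|\E[O\f\omega\,|\,\f v,Z]\bigr|^2,\qquad\f\omega:=(1-\f x\f x^*)S\f x.
\end{equation}
The same identity holds conditionally on $\Lambda$. Since $O\f\omega=h(1-\f v\f v^*)Q\f v$, a direct computation gives
\begin{equation}\label{Jtrivial}
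J(Z)\le M^2\E|\f\omega|^2\le M^2d^2/\sigma.
\end{equation}

\begin{lemma}\label{lem:vantrees}
We have $I(\f v;Z)\le J(Z)/(2(M-2))$. If $\hat{\f v}$ is computed from the summaries $Z_1,\dots,Z_L$ of $L$ sites, then
\[
1-\E\scalar{\hat{\f v}}{\f v}^2\ge\frac{1-2/M}{1+M^{-2}\sum_iJ(Z_i)}.
\]
\end{lemma}
\begin{proof}
The first claim is the logarithmic Sobolev inequality on the sphere \cite{BGL}, applied to the law of $\f v$ given $Z$. For the second, put $t:=\scalar{\hat{\f v}}{\f v}$ and $q:=\E t^2$. For fixed $\hat{\f v}$, the tangent field $t(\hat{\f v}-t\f v)$ has divergence $1-Mt^2$ and squared length $t^2(1-t^2)$. The scores of the sites are centred and independent given $\f v$. Integration by parts and the Cauchy-Schwarz inequality therefore give $(Mq-1)^2\le q(1-q)\sum_iJ(Z_i)$. Now use $(Mq-1)^2\ge M^2q(q-2/M)$.
\end{proof}

When there is shared randomness, we apply Lemma \ref{lem:vantrees} conditionally on it.

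\subsection{The biases}
We recall what we need from \cite{BKYY}. If $d\ge1+K^{-1/3}$, we call the index $1$ an outlier. In that case Theorems 2.3 and 2.11 of \cite{BKYY} give
\begin{equation}\label{outlier}
\mu_1=\theta(d)+O_\prec\bigl((\alpha/K)^{1/2}\bigr),\qquad x_1^2=u(d)\bigl(1+O_\prec((K\alpha^3)^{-1/2})\bigr),
\end{equation}
and $u(d)\asymp\alpha/\sigma$. For non-outlier indices $a\le K/2$, Theorems 2.3, 2.17, 3.5 and Lemma 4.1 of \cite{BKYY} give
\begin{equation}\label{nonoutlier}
|\mu_a-\gamma_a|\prec K^{-2/3},\qquad x_a^2\prec\frac\sigma{M(\alpha^2+(a/K)^{2/3})}.
\end{equation}
The first bound extends to $a\le(1-\delta)K$ for every fixed $\delta>0$. Together with the lower bound on the smallest singular value of a Gaussian matrix \cite{DS}, it shows that $\mu_a=\gamma_a+o(1)$ for all $a>K/2$ with high probability. In particular, $\|S\|\le C$ with high probability. We also note that $\theta(d)-\gamma_a\asymp\alpha^2+(a/K)^{2/3}$ for $a\le K$.

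Next, let $\zeta=1+\beta$ with $K^{-1/3+\e}\le\beta\le C$ and $d\le1+\beta/2$, and set $z:=\theta(\zeta)$. Then $z-\mu_1\asymp\beta^2$ with high probability, and
\begin{align}
\mathfrak m:=\frac1M\tr(z-Q)^{-1}&=\frac1{\phi^{1/2}+\zeta}+O_\prec\bigl(\sigma^{-2}(K\beta)^{-1/2}\bigr),\label{locm}\\
g:=\scalar{\f v}{(z-Q)^{-1}\f v}&=\frac\zeta{(\phi^{1/2}+\zeta)(\zeta-d)}\Bigl(1+O_\prec\bigl((K\beta^3)^{-1/2}\bigr)\Bigr).\label{locg}
\end{align}
Indeed, \eqref{locm} is the isotropic law \cite[Theorem 3.2]{BKYY} averaged over a basis, combined with interlacing. For \eqref{locg}, Lemmas 3.11 and 3.7 of \cite{BKYY} give $g=(\phi^{1/2}-W)/(\phi^{1/2}z(1+dW))$ with $W=-\zeta^{-1}+O_\prec((K\beta)^{-1/2})$, and we have $\phi^{1/2}z=(\phi^{1/2}+\zeta)(\phi^{1/2}+\zeta^{-1})$.

By Markov's inequality, an event of high probability has conditional probability at least $1-M^{-D}$ given $\Lambda$, for all $\Lambda$ in an event of high probability. We use this without comment.

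\begin{proof}[Proof of Proposition \ref{prop:bias}]
Dividing \eqref{ward} by $z-\mu_b$ and summing over $b$ gives
\begin{equation}\label{ward2}
\E_\Lambda g=M\,\E_\Lambda\Bigl[x_a^2\bigl(\mathfrak m-h+h(z-\mu_a)g\bigr)\Bigr].
\end{equation}
If $\zeta-d\asymp\beta$, then $g$ is concentrated around a number of order $(\sigma\beta)^{-1}$. Hence
\begin{equation}\label{ward3}
p_a=\frac{1+o(1)}{Mh(z-\mu_a)}\qquad\text{provided that}\qquad|\mathfrak m-h|=o\Bigl(\frac{z-\mu_a}{\sigma^2\beta}\Bigr).
\end{equation}

Suppose first that $K\alpha^3\ge K^{\e/2}$ and $d<1$. Take $\zeta=1/d$, so that $z=\theta(d)$ and the main term of \eqref{locm} equals $h$. The condition in \eqref{ward3} holds for all $a$, and $z-\mu_a=(1+o(1))(\theta(d)-\gamma_a)$.

Suppose next that $K\alpha^3<K^{\e/2}$, so that $a\ge K^\e/2$. Take $\beta=4K^{-1/3+\e/6}$. Then $|\mathfrak m-h|\le C\beta\sigma^{-2}$ and $z-\mu_a=(1+o(1))(\theta(d)-\gamma_a)\gg\beta^2$, and \eqref{ward3} applies again.

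Finally, let $K\alpha^3\ge K^{\e/2}$ and $d>1$. The claim for $a=1$ follows from \eqref{outlier}. For $a\ge2$, \eqref{ward} reads $p_1=\E_\Lambda[x_a^2(1+Mh(\mu_1-\mu_a)x_1^2)]$. Since $Mh(\mu_1-\mu_a)u(d)\ge cK\alpha^3\to\infty$, the claim follows from \eqref{outlier}.
\end{proof}

Define the envelope
\[
\bar p_a:=\frac\sigma{M(\alpha^2+(a/K)^{2/3})}+\f1(a=1)\frac{(d-1)_+}\sigma\quad(a\le K),\qquad\bar p_a:=\frac1M\quad(a>K).
\]
It is decreasing for $a\le K$, and
\begin{equation}\label{mass}
\sum_{a\le r}\bar p_a\le C\sigma^{-1}\bigl(\alpha+(r/K)^{1/3}\bigr)\qquad(r\le K).
\end{equation}

\begin{lemma}\label{lem:envelope}
For all $a$ we have $x_a^2\prec\bar p_a$ and $\bar p_a\prec p_a\prec\bar p_a$.
\end{lemma}
\begin{proof}
For $a\le K/2$ the first bound is contained in \eqref{outlier} and \eqref{nonoutlier}. If $a<b$ and $x_b^2>x_a^2$, then exchanging the two coordinates does not decrease the density of $\f x$. So $x_b^2$ is stochastically smaller than $x_a^2$, and $x_b^2\prec\sigma/M$ for all $b>K/2$. This suffices unless $b>K$ and $M>2K$. In that case we use that $(x_b)_{b>K}$ is rotation invariant and has length at most one.

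The upper bound on $p_a$ follows. If $a+K\alpha^3\ge K^\e$, the lower bound follows from Proposition \ref{prop:bias}, since $\hat p_a\asymp\bar p_a$. Otherwise $p_a\ge p_{\lceil K^\e\rceil}\ge cK^{-\e}\bar p_a$ with high probability.
\end{proof}

\subsection{Information inequalities for Haar matrices}

\begin{lemma}\label{lem:RD}
Let $U=(\f u_1,\dots,\f u_r)$ be a uniformly distributed orthonormal frame in $\R^m$, and let $Z$ be any random variable. Set $t_a:=\E|\E[\f u_a|Z]|^2$. Then
\[
I(U;Z)\ge-\frac m2\sum_{a=1}^r\log\Bigl(1-\bigl(1-\sqrt{r/m}\bigr)^2t_a\Bigr).
\]
\end{lemma}
\begin{proof}
Realize a standard Gaussian $m\times r$ matrix as $\Gamma=U|\Gamma|$, with $|\Gamma|=(\Gamma^*\Gamma)^{1/2}$ independent of $(U,Z)$. Then $\E|\Gamma|$ is a scalar matrix $s$, and $s\ge\sqrt m-\sqrt r$ by \cite{DS}. Given $Z$, column $a$ of $\Gamma$ has mean square error $m-s^2t_a$. The claim follows from $I(U;Z)=I(\Gamma;Z)$, the subadditivity of entropy, and the fact that a Gaussian maximizes entropy at given variance.
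\end{proof}

Now let $O$ be Haar distributed in $\SO(m)$, with $m$ large. Let $Z$ take at most $e^B$ values, and let $\vartheta$ be independent of $(O,Z)$. Let $\f x\ne0$ be a function of $\vartheta$. For a bounded function $\f w$ of $\vartheta$ satisfying $\f w\perp\f x$, define the seminorm
\begin{equation}\label{bracket}
[\f w]:=\Bigl(\E\bigl|\E[O\f w\,|\,\vartheta,O\f x,Z]\bigr|^2\Bigr)^{1/2}.
\end{equation}
It does not change if independent variables are adjoined to $\vartheta$.

\begin{lemma}\label{lem:BL}
We have
\[
[\f w]^2\le\frac{CB}m\,\biggl\|\E\Bigl(|\f w|^2\frac{\f x\f x^*}{|\f x|^2}+\f w\f w^*\Bigr)\biggr\|.
\]
\end{lemma}
\begin{proof}
We use the Brascamp-Lieb inequality on $\SO(m)$ from \cite[Proposition 9]{BCLM}, which extends that of \cite{CLL}. Let $E_i$ be subspaces with orthogonal projections $P_i$, and let $c_i\ge0$ satisfy $\sum_ic_iP_i\le1$. If $f_i\ge0$ depends only on the restriction $O|_{E_i}$, then $\int\prod_if_i^{c_i/2}\le\prod_i(\int f_i)^{c_i/2}$. Taking for $f_i$ the density of $O|_{E_i}$ given $Z$ and using the variational formula for relative entropy, we get
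\begin{equation}\label{BLent}
\sum_ic_i\,I(O|_{E_i};Z)\le2I(O;Z)\le2B.
\end{equation}
Fix $\vartheta$, and let $E$ be the span of $\f x$ and $\f w$. Given $O\f x$, the vector $O\f w$ is uniform on a sphere in $(O\f x)^\perp$. By Lemma \ref{lem:RD} with $r=1$,
\[
\E\bigl|\E[O\f w\,|\,O\f x,Z]\bigr|^2\le\frac Cm|\f w|^2I(O\f w;Z\,|\,O\f x)\le\frac Cm|\f w|^2I(O|_E;Z).
\]
Now take $n$ independent copies of $\vartheta$, apply \eqref{BLent} with $c_i=|\f w_i|^2/\|\sum_j|\f w_j|^2P_j\|$, and let $n\to\infty$.
\end{proof}

\section{Mixtures of Gaussian measures}

A Gaussian law has the largest entropy among the laws with its covariance. In this section we prove a converse for mixtures of centred Gaussian laws, at the price of revealing a few samples. The proof combines three known devices: rotating two independent copies, as in \cite{GN}; testing the additivity of a score with Hermite polynomials \cite{Brown,Barron}; and conditioning on successive samples \cite{Mon,RT}.

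\begin{proposition}\label{prop:mixture}
Fix $c_0\in(0,1/2]$. Let $T$ be a random symmetric $M\times M$ matrix with $2c_0\le T\le c_0^{-1}$, and let $Z$ be any random variable. Conditionally on $(T,Z)$, let $\f y\sim\cN(T)$ and $\f u_1,\dots,\f u_m\sim\cN(T-c_0)$ be independent. Set $\bar T:=\E[T\,|\,Z,\f u_1,\dots,\f u_m]$. Then
\[
\E\,\cD\bigl(\law(\f y|Z)\,\big\|\,\cN(1)\bigr)\le\E\,\cD\bigl(\cN(\bar T)\,\big\|\,\cN(1)\bigr)+CMe^{-cm},
\]
where $c,C>0$ depend only on $c_0$.
\end{proposition}

\begin{proof}
We run the Ornstein-Uhlenbeck flow. Fix $t\ge0$, set $T_t:=1+e^{-t}(T-1)$, and from now on let $\f y$ have conditional law $\cN(T_t)$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Define
\[
\f s:=(1-T_t^{-1})\f y,\qquad\cG_j:=\sigma(Z,\f u_1,\dots,\f u_j),\qquad\f a_j(\f y):=\E[\f s\,|\,\f y,\cG_j],\qquad J_j:=\|\f a_j(\f y)\|_2^2.
\]
The function $\f a_j(\cdot)$ is $\cG_j$-measurable. It is the score of $\law(\f y|\cG_j)$ relative to $\cN(1)$, so that $J_j$ is the expected relative Fisher information of this law. We have $J_0\le\dots\le J_m\le\|\f s\|_2^2\le CMe^{-2t}$.

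Let $J^{\rm lin}$ be the squared norm of the projection of $\f s$ onto the vectors $A\f y$ with $\cG_m$-measurable $A$. With $\bar T_t:=1+e^{-t}(\bar T-1)$, this projection is $(1-\bar T_t^{-1})\f y$. Hence $J^{\rm lin}$ is the expected relative Fisher information of $\cN(\bar T_t)$. We shall prove that, for a constant $C_1>1$ depending only on $c_0$,
\begin{equation}\label{recursion}
J_{j+1}\le J^{\rm lin}+C_1(J_{j+1}-J_j)\qquad(0\le j<m).
\end{equation}
This says that $J_j-J^{\rm lin}\le(1-1/C_1)(J_{j+1}-J^{\rm lin})$, and therefore $J_0\le J^{\rm lin}+CMe^{-2t}e^{-cm}$. By de Bruijn's identity \cite{BGL}, the relative entropy is half the integral over $t$ of the relative Fisher information, and the proposition follows.

To prove \eqref{recursion}, fix $j$ and abbreviate $\f a:=\f a_j$ and $\Delta:=J_{j+1}-J_j$. Set $\f y':=e^{-t/2}\f u_{j+1}+\eta\,\f g$, where $\f g\sim\cN(1)$ is independent of everything else and $\eta^2:=1-e^{-t}(1-c_0)\ge c_0$. Given $(T,\cG_j)$, the vectors $\f y$ and $\f y'$ are independent with law $\cN(T_t)$.

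\emph{Step 1: $\f a$ is almost additive.} Let $H:=\E[1-T_t^{-1}\,|\,\f y,\f y',\cG_j]$. Then $H\f y=\E[\f s\,|\,\f y,\f y',\cG_j]$ has squared norm at most $J_{j+1}$, so that $\|H\f y-\f a(\f y)\|_2^2\le\Delta$. An orthogonal transformation of the pair $(\f y,\f y')$ changes neither its joint law with $(T,\cG_j)$ nor the $\sigma$-algebra that it generates. The same bound, with the same matrix $H$, therefore holds for $\f y'$ and for $\f y'':=(\f y+\f y')/\sqrt2$. Hence
\begin{equation}\label{additive}
\Bigl\|\f a(\f y'')-\frac{\f a(\f y)+\f a(\f y')}{\sqrt2}\Bigr\|_2\le3\sqrt\Delta.
\end{equation}

\emph{Step 2: $\f a$ is almost linear under each $\cN(T_t)$.} Condition on $(T,\cG_j)$, and let $\f a=\sum_{k\ge0}\f a^{(k)}$ be the Hermite decomposition with respect to $\cN(T_t)$. The conditional expectation given $\f y''$ of the vector in \eqref{additive} is
\[
\sum_{k\ge0}\bigl(1-2^{(1-k)/2}\bigr)\f a^{(k)}(\f y'').
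\]
The coefficients with $k\ne1$ have modulus at least $1/4$. Writing $\f a^{(1)}(\f y)=A\f y$, we get
\begin{equation}\label{linear}
\|\f a(\f y)-A\f y\|_2\le12\sqrt\Delta.
\end{equation}
The matrix $A$ depends on $\cG_j$, but also on $T$.

\emph{Step 3: one more sample determines $A$.} Let $\hat A:=\eta^{-1}\E_{\f g}[\f a(\f y')\f g^*]$, where the expectation is over $\f g$ alone. This matrix is $\cG_{j+1}$-measurable. Since $A=\eta^{-1}\E_{\f g}[A\f y'\f g^*]$, Bessel's inequality and \eqref{linear} give
\[
\E\|\hat A-A\|_{\HS}^2\le\eta^{-2}\|\f a(\f y')-A\f y'\|_2^2\le C\Delta.
\]
As $\f y$ has law $\cN(T_t)$ given $(T,\cG_{j+1})$, we get $\|(\hat A-A)\f y\|_2^2\le C\Delta$. Moreover $\|\f a_{j+1}(\f y)-\f a(\f y)\|_2^2=\Delta$. Together with \eqref{linear} this yields $\|\f a_{j+1}(\f y)-\hat A\f y\|_2^2\le C_1\Delta$.

The vectors $\f a_{j+1}(\f y)$ and $\f s$ have the same projection onto the linear functions of $\f y$ with $\cG_{j+1}$-measurable coefficients. This projection has squared norm at most $J^{\rm lin}$. Now \eqref{recursion} follows from Pythagoras' theorem.
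\end{proof}

\section{The proportional regime}

In this section we assume (P). By Proposition \ref{prop:bias}, with high probability $\Lambda$ is such that
\begin{equation}\label{good}
p_a=(1+o(1))\hat p_a\ \text{ for all }a,\qquad c\le T\le C,\qquad c\le1-S\le C.
\end{equation}
We call such a $\Lambda$ \emph{good}. We write $T=OT_0O^*$ with $T_0:=\diag(Mp_a)$, and $f(t):=t-1-\log t$.

\subsection{Reduction to the posterior covariance}

\begin{proposition}\label{prop:reduction}
Let $M\le B\le\tau^{-1}M^2$ and $B':=B+CM\log M$. Then
\[
\cI(B)\le\E\Bigl[\f1(\Lambda\text{ good})\sup_\nu\frac12\tr f(\E_\nu T)\Bigr]+C\sqrt{B/M},
\]
where $\nu$ ranges over the laws of $O$ whose density with respect to Haar measure is at most $e^{B'}$.
\end{proposition}

\begin{proof}
Let $Z$ be a summary of length $B$. We have $I(\f v;Z)\le I(\f v;Z|\Lambda)$, and the bad $\Lambda$ contribute at most $B\,\P(\Lambda\text{ bad})=o(1)$. From now on we condition on a good $\Lambda$. Let $\chi$ be the length of an independent standard Gaussian vector in $\R^M$. The conditional mutual information equals $\E_\Lambda\cD(\law(\chi\f v|Z)\,\|\,\cN(1))$.

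We first replace $\chi\f v$ by a conditionally Gaussian vector. The density of $\chi\f x$ relative to $\cN((1-S)^{-1})$ has logarithmic gradient
\[
\Bigl(\frac M\chi-\chi\Bigr)S\f x-\frac M\chi\scalar{\f x}{S\f x}\,\f x.
\]
Its mean square is at most $Cw^2$, where $w^2:=1+M\,\E_\Lambda\scalar{\f x}{S\f x}^2$. By \eqref{xSx}, $\E w^2\le C$. The Gaussian logarithmic Sobolev and Talagrand inequalities \cite{BGL} give $\cW(\law(\chi\f x),\cN((1-S)^{-1}))\le Cw$. Comparing the $L^2$ norms of the coordinates in an optimal coupling, we get $\|T_0^{1/2}-(1-S)^{-1/2}\|_{\HS}\le Cw$. So we may couple $\chi\f x$ with $\f y_0\sim\cN(T_0)$, independently of $(O,Z)$, at $L^2$ distance $Cw$. The vector $\f y:=O\f y_0$ has law $\cN(T)$ given $(O,Z)$, and
\[
\cW\bigl(\law(\chi\f v|Z),\law(\f y|Z)\bigr)\le Cw.
\]
We use the HWI inequality \cite{OV}, \cite[Chapter 20]{Vil}: if $P$ has Fisher information $\mathcal J$ relative to $\cN(1)$, then $\cD(P\|\cN(1))\le\cD(P'\|\cN(1))+\cW(P,P')\sqrt{\mathcal J}$ for every $P'$. For $P=\law(\chi\f v|Z)$, \eqref{defJ} and Lemma \ref{lem:BL} give
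\[
\E_\Lambda\mathcal J\le\E\chi^{-2}\cdot M^2[\f\omega]^2\le CB/M.
\]
Here we used that the matrix in Lemma \ref{lem:BL} is diagonal by sign symmetry, that $|\omega_a|\le C|x_a|$, and that $p_a\le C/M$. Thus replacing $\chi\f v$ by $\f y$ costs at most $Cw\sqrt{B/M}$.

Now apply Proposition \ref{prop:mixture} with $m=\lceil C\log M\rceil$ and $\f u:=(\f u_1,\dots,\f u_m)$. We get
\[
\E_\Lambda\cD\bigl(\law(\f y|Z)\,\|\,\cN(1)\bigr)\le\frac12\E_\Lambda\tr f\bigl(\E_\Lambda[T|Z,\f u]\bigr)+1.
\]
Consider the product of Haar measure, counting measure, and $\cN(c_0^{-1})^{\otimes m}$. With respect to it, $(O,Z,\f u)$ has density at most $e^{CmM}$. The marginal density of $(Z,\f u)$, evaluated at $(Z,\f u)$, is at least $e^{-B-M}$ with probability at least $1-e^{-M}$. On this event the conditional density of $O$ given $(Z,\f u)$ is at most $e^{B'}$. The complementary event contributes at most $CMe^{-M}$.
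\end{proof}

\subsection{Proof of Theorem \ref{thm:basis}}
For the upper bound, fix a good $\Lambda$ and a law $\nu$ as in Proposition \ref{prop:reduction}, and let $U$ diagonalize $\E_\nu T$. Since $\tr T=M$, we have $F(U)=\frac12\sum_jf((U^*TU)_{jj})$. By Jensen's inequality, $\frac12\tr f(\E_\nu T)\le\E_\nu F(U)$.

Given $\Lambda$, the variables $F(U_i)$ are independent and have the law of $F(U)$ under Haar measure. If $r:=\nu(F(U)>t)$, then each of them exceeds $t$ with probability at least $re^{-B'}$. With $n:=\lceil Me^{B'}\rceil$ we get
\[
\P_\Lambda\Bigl(\max_{i\le n}F(U_i)>t\Bigr)\ge1-e^{-Mr}\ge r-e^{-M}.
\]
Integrating over $0\le t\le CM$ gives $\E_\nu F(U)\le\E_\Lambda\max_{i\le n}F(U_i)+1$. The upper bound follows from Proposition \ref{prop:reduction}.

For the lower bound, let $U$ maximize $F$ among the $U_i$ with $i\le e^{B-2M\log M}$. Let $t_j:=(U^*TU)_{jj}\in(0,M]$, and let $\hat t_j$ be $t_j$ rounded up to a multiple of $1/M$. The index of $U$ and the numbers $\hat t_j$ form a summary $Z$ of length $B$. Put $\hat T:=U\diag(\hat t_j)U^*$. By the variational formula for relative entropy,
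\[
I(\f v;Z\,|\,U_1,U_2,\dots)\ge\E\log\frac{\dd\cN(\hat T)}{\dd\cN(1)}(\chi\f v)=\frac12\E\sum_j\Bigl(t_j-\frac{t_j}{\hat t_j}-\log\hat t_j\Bigr)\ge-\frac12\E\sum_j\log\hat t_j.
\]
The variable $-\frac12\sum_j\log\hat t_j$ is always at least $-1/2$, and for good $\Lambda$ it is at least $F(U)-C$. The density of $\f x$ is at least $e^{-Mh\mu_1/2}$, so that $F\le M^2h\mu_1$. Hence the bad $\Lambda$ contribute $o(1)$ to $\E F(U)$. Fixing the best realization of the codebook concludes the proof. \qed

\subsection{Proof of Theorem \ref{thm:kappa}}
The proof separates the large deviations of a few diagonal entries of $T$ from the small deviations of all the others. The first part is related to the additivity of spherical integrals of small rank \cite{GM,HK}. For the second part we use Talagrand's inequality on $\SO(m)$ with the Hilbert-Schmidt distance, which follows from the lower bound on its Ricci curvature \cite{OV}:
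\begin{equation}\label{T2}
\cW(\nu,\mathrm{Haar})^2\le\frac Cm\,\cD(\nu\,\|\,\mathrm{Haar}).
\end{equation}

\begin{lemma}\label{lem:small}
Let $A$ and $\Theta=\diag(\theta_j)$ be traceless symmetric $m\times m$ matrices with $\|A\|\le C$ and $\|\Theta\|\le\delta$, where $\delta$ is small enough. Let $O$ be Haar distributed in $\SO(m)$, and put $H:=\tr(\Theta OAO^*)$. Then
\[
\log\E e^{mH/2}\le(1+C\delta)\,\frac m4\,\frac{\|A\|_{\HS}^2\|\Theta\|_{\HS}^2}{m-1}.
\]
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $\E_s$ denote the expectation tilted by $e^{smH/2}$. Let $\mathcal L_{ij}$ generate the rotation of rows $i$ and $j$ of $O$. Then
\[
\sum_{i<j}\mathcal L_{ij}^2H=-2mH,\qquad\sum_{i<j}(\mathcal L_{ij}H)^2=4Y,\qquad Y:=\sum_{i<j}(\theta_i-\theta_j)^2(OAO^*)_{ij}^2.
\]
Integration by parts gives $\E_sH=s\,\E_sY$. Since $\E_0H=0$, the tilted law has relative entropy at most $\frac{sm}2\E_sH\le\frac m2\E_sY$. The function $\sqrt Y$ is $C\delta$-Lipschitz in $O$, so \eqref{T2} gives $(\E_sY)^{1/2}\le(\E_0Y)^{1/2}+C\delta(\E_sY)^{1/2}$. Moreover $\E_0Y\le\|A\|_{\HS}^2\|\Theta\|_{\HS}^2/(m-1)$. The claim follows from $\log\E e^{mH/2}=\frac m2\int_0^1\E_sH\,\dd s$.
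\end{proof}

Fix a good $\Lambda$. By \eqref{good}, the spectral measure of $T_0$ converges to $\rho$, and its extreme eigenvalues converge to $t_\pm$. By interlacing, the same holds uniformly for the compressions of $T_0$ to subspaces of codimension $o(M)$. Let $\f r_1,\dots,\f r_M$ be the rows of $O$, so that $T_{jj}=\scalar{\f r_j}{T_0\f r_j}$. Fix a small $\delta>0$.

\medskip\noindent\emph{Upper bound.} Let $\nu$ be as in Proposition \ref{prop:reduction}. Its relative entropy is at most $B'=(1+o(1))B$. After multiplying $O$ on the left by a fixed matrix, we may assume that $\E_\nu T=\diag(t_j)$. By \eqref{T2}, $\sum_j(t_j-1)^2\le CB/M$. So the number $n$ of indices with $|t_j-1|>\delta$ satisfies $n\le CB/(\delta^2M)=o(M)$. We may assume that they are $1,\dots,n$. By the chain rule,
\[
B'\ge\cD_1+\dots+\cD_n+\cD',
\]
where $\cD_j$ is the conditional relative entropy of $\f r_j$ given the preceding rows, and $\cD'$ is that of the last $m:=M-n$ rows given the first $n$.

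Let $t\in[t_-,t_+]$ with $|t-1|\ge\delta$. By \eqref{defkappa}, and since $R(t_\pm)=\infty$, there is a $\lambda$ such that $1-\lambda(s-t)>0$ on $[t_-,t_+]$ and
\begin{equation}\label{lambda}
\int\log\bigl(1-\lambda(s-t)\bigr)\rho(\dd s)>\frac{f(t)}{\kappa+\delta}.
\end{equation}
By compactness, finitely many $\lambda$ serve all $t$ in a neighbourhood of this set, with a uniform margin in both inequalities. For $j\le n$, take such a $\lambda$ for $t=t_j$, and let $A$ be the compression of $1-\lambda(T_0-t_j)$ to the orthogonal complement of the preceding rows. For a positive definite $k\times k$ matrix $A$ and a uniform unit vector $\f r$, we have $\E\scalar{\f r}{A\f r}^{-k/2}=(\det A)^{-1/2}$. Hence the variational formula gives
\[
\cD_j\ge\frac12\E_\nu\log\det A-\frac{M-j+1}2\,\E_\nu\log\scalar{\f r_j}{A\f r_j}\ge\frac{Mf(t_j)}{2(\kappa+\delta)}.
\]
In the last step we used \eqref{lambda}, Jensen's inequality, and $\E_\nu\scalar{\f r_j}{A\f r_j}=1$.

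For $j>n$, let $b_j:=t_j-\frac1m\sum_{i>n}t_i$. Since $\tr T=M$, the subtracted mean is $1+O(n/M)$. Condition on the first $n$ rows, and apply Lemma \ref{lem:small} with $\theta_j=b_j/V$ to the traceless part $A$ of the remaining compression of $T_0$. Here $\|A\|_{\HS}^2=m(V+o(1))$. The variational formula gives
\[
\cD'\ge\frac m{2V}\sum_{j>n}b_j^2-(1+C\delta)\frac m{4V}\sum_{j>n}b_j^2\ge(1-C\delta)\frac M{4V}\sum_{j>n}b_j^2.
\]
On the other hand, $\frac12\sum_{j>n}f(t_j)\le\frac{1+C\delta}4\sum_{j>n}b_j^2+Cn^2/M$, and $n^2/M=o(B/M)$. Since $V\le\kappa$, we conclude that
\[
\frac12\tr f(\E_\nu T)\le(\kappa+C\delta+o(1))\frac BM.
\]
As $\delta$ is arbitrary, the upper bound follows from Proposition \ref{prop:reduction}.

\medskip\noindent\emph{Lower bound.} We use the large deviation principle of Guionnet and Ma\"ida \cite[Section 5]{GM} in the following form. Suppose that the spectral measures of symmetric $k\times k$ matrices $A$ converge to $\rho$, and that their extreme eigenvalues converge to $t_\pm$. Then, for fixed $t\in(t_-,t_+)$, a uniform unit vector $\f r$ satisfies $|\scalar{\f r}{A\f r}-t|<\delta$ with probability at least $e^{-k(R(t)+o(1))}$.

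Fix $t\in(t_-,t_+)\setminus\{1\}$ and let $n:=\lfloor(1-\delta)B/(MR(t))\rfloor=o(M)$. Revealing the first $n$ columns of $U_1$ one by one, we find that $|(U_1^*TU_1)_{jj}-t|<\delta$ for all $j\le n$ with probability at least $e^{-(1-\delta/2)B}$. On this event $F(U_1)\ge\frac n2(f(t)-C\delta)$, because $f\ge0$. With probability $1-o(1)$, a codebook of size $e^{B-2M\log M}$ contains such a matrix. We apply the lower bound of Theorem \ref{thm:basis}, let $\delta\to0$, and optimize over $t$. \qed

\section{Water-filling: the bound for arbitrary summaries}

In the rest of the paper we assume (H) or (C). The matrix $T$ is now badly conditioned and the posterior need not be close to a Gaussian, so we argue differently. The goal of this section is the following estimate.

\begin{proposition}\label{prop:fisher}
Uniformly in $\log2\le B\le B_{\max}$, every summary $Z$ of length $B$ satisfies
\[
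J(Z)\le(1+o(1))M^2\Phi(B).
\]
\end{proposition}

\subsection{Splitting the spectrum}
Set
\[
\ell:=M^{\tau/100},\qquad k:=\lceil B/M\rceil\wedge K,\qquad\psi:=\frac1k\sum_{a\le k}\bar p_a,\qquad\Psi:=\frac{\psi B}M.
\]
We partition the indices into
\[
A_0:=\{a:\bar p_a>\ell\psi\},\qquad A_1:=\{a:\psi/\ell\le\bar p_a\le\ell\psi\},\qquad A_2:=\{a:\bar p_a<\psi/\ell\}.
\]
The eigenvectors in $A_0$ are so few that they can be given to the decoder for free. Those in $A_2$ are not worth describing. The main term comes from $A_1$.

\begin{lemma}\label{lem:scales}
The following hold for any fixed $\e>0$ and large $M$.
\begin{itemize}
\item[(i)] $M^{-1+\tau/3}\le\psi\le\sum_{a\in A_0\cup A_1}\bar p_a\le\ell^{-25}$. In particular, $A_0\cup A_1$ is contained in $\{1,\dots,K\}$ and has $o(M)$ elements.
\item[(ii)] With high probability, $S_{aa}=1+o(1)$ for all $a\in A_0\cup A_1$.
\item[(iii)] $|A_0|\le2B/(\ell M)$.
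\item[(iv)] $M^{-\e}\Psi\le\Phi(B)\le M^{-\tau/4}$.
\end{itemize}
\end{lemma}
\begin{proof}
In regime (H) we have $\sigma\ge cM^{\tau/2}$ and $\psi\ge\bar p_K\ge c\sigma/M$. So (i) follows from \eqref{mass} with $r=K$, and (ii) follows from $h=o(1)$. In regime (C) we have $k/K\le2M^{-\tau}$, so that $\psi\ge\bar p_k\ge c\sigma M^{-1+2\tau/3}$. Hence $(a/K)^{1/3}\le C\ell^{1/2}M^{-\tau/3}$ for $a\in A_0\cup A_1$. Now (i) follows from \eqref{mass}, and (ii) follows from $\theta(d)-\mu_a=o(1)$.

Since $A_0\subset\{1,\dots,k\}$, the definition of $\psi$ gives $|A_0|<k/\ell$. If $A_0$ is not empty, then $k\ge2$ and hence $k\le2B/M$. This proves (iii).

For the lower bound in (iv), take $B_a=B/k$ for $a\le k$, and use Lemma \ref{lem:envelope} and $B/k\le M\log M$. For the upper bound, note that $\Phi(p;B)\le3\sum_{a\le k}p_a\prec M^{-\tau/3}$ by \eqref{mass}.
\end{proof}

Write $\f x=\f x^{(0)}+\f x^{(1)}+\f x^{(2)}$ according to the partition, and set
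\[
\f x':=\f x^{(1)}+\f x^{(2)},\qquad s_*:=\frac{\scalar{\f x^{(2)}}{S\f x^{(2)}}}{|\f x^{(2)}|^2},\qquad\f w^{(i)}:=(S-s_*)\f x^{(i)}.
\]
Then $\f w^{(2)}\perp\f x^{(2)}$. By Lemmas \ref{lem:envelope} and \ref{lem:scales} and by \eqref{xSx}, with high probability we have
\begin{equation}\label{event}
x_a^2\le\ell^{1/2}\bar p_a\ \text{ for all }a,\qquad\|S\|\le C,\qquad s_*=o(1),\qquad S_{aa}=1+o(1)\ \text{ for }a\in A_0\cup A_1.
\end{equation}
This event depends only on $\Lambda$ and the squares $x_a^2$.

The right-hand side of \eqref{defJ} can only increase if we also reveal $\Lambda$, $\f x$, and $(\f\xi_a)_{a\in A_0}$. We condition on $\Lambda$, on the event \eqref{event}, and on $(\f\xi_a)_{a\in A_0}$. We may assume that $\Lambda$ gives \eqref{event} conditional probability $1-o(1)$. The excluded events contribute at most $M^{-10}\le\Psi/\ell$ to $M^{-2}J(Z)$. Until the end of Section \ref{sec:replicas}, $\E$ denotes the conditioned expectation. The remaining columns of $O$ are described by a Haar matrix in $\SO(m)$, $m:=M-|A_0|$, which we again call $O$. We use the seminorm \eqref{bracket} with $\vartheta=\f x$ and with $\f x'$ in the role of $\f x$.

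Let $P_{\f y}$ be the projection onto $\f y^\perp$, and let $E_0$ be the span of $\f x'$ and the coordinate vectors indexed by $A_0$. We have $\f\omega=P_{\f x}(\f w^{(0)}+\f w^{(1)}+\f w^{(2)})$. The component of $\f\omega$ orthogonal to $E_0$ is $P_{\f x'}\f w^{(1)}+\f w^{(2)}$. Since $|P_{\f x}\f x'|=|\f x^{(0)}||\f x'|$, the component in $E_0$ has length at most
\[
|\f w^{(0)}|+|\f x^{(0)}||\f w^{(1)}|=(1+o(1))|\f x^{(0)}|.
\]
The image of $E_0$ has been revealed, so the conditional expectations of the two components are orthogonal. The conditional contribution to $M^{-2}J(Z)$ is therefore at most
\begin{equation}\label{split}
(1+o(1))\sum_{a\in A_0}p_a+\bigl([P_{\f x'}\f w^{(1)}]+[\f w^{(2)}]\bigr)^2.
\end{equation}
To bound $[\f w^{(2)}]$, we also reveal the columns indexed by $A_1$ and apply Lemma \ref{lem:BL} to $\f x^{(2)}$ and $\f w^{(2)}$ in dimension $|A_2|\ge M/2$. The matrix in that lemma is diagonal by sign symmetry, with entries at most $C\ell^{-1/2}\psi$. Thus
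\begin{equation}\label{tail}
[\f w^{(2)}]^2\le C\ell^{-1/2}\Psi.
\end{equation}

\subsection{The main term}\label{sec:replicas}
Lemma \ref{lem:BL} loses a constant factor and does not see that each eigenvector can be described only once. We use it only for an error term.

\begin{lemma}\label{lem:main}
We have $[P_{\f x'}\f w^{(1)}]\le\bigl((1+o(1))\Phi(p\f1_{A_1};B)\bigr)^{1/2}+C(\Psi/\ell)^{1/2}$.
\end{lemma}
\begin{proof}
Let $n:=\lfloor\ell^{-6}/\psi\rfloor$. By Lemma \ref{lem:scales}, $n\to\infty$ and $n=o(M)$. Let $(\f x_j,\f w_j)_{j\le n}$ be independent copies of $(\f x',\f w^{(1)})$, the last being the original, and adjoin them to $\vartheta$. Put $\eta:=\ell^2\psi$. The squared coordinates of $\f x_j$ are at most $\eta$, and
\[
|\f x_j|^2\ge\tfrac34,\qquad|\f w_j|^2\le\ell^{-24},\qquad n\eta\le\ell^{-4}.
\]
The matrix $\Omega:=\E\f w_j\f w_j^*$ is diagonal and supported on $A_1$, with $\Omega_{aa}\le(1+o(1))p_a$ and $\|\Omega\|\le\eta$.

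Let $\Pi_j$ be the projection onto the span of $\f x_1,\dots,\f x_j$, and let $\f z_j:=(1-\Pi_{j-1})\f x_j$. Apply Hoeffding's inequality, with respect to the signs of the coordinates of $\f x_j$, along an orthonormal basis of the range of $\Pi_{j-1}$. This shows that $|\f z_j|^2\ge1/2$ outside an event of probability $2ne^{-\ell^4/8}$. Since $\E\f z_j\f z_j^*\le\eta$ and $\Pi_j=\Pi_{j-1}+\f z_j\f z_j^*/|\f z_j|^2$, we get $\E\Pi_j\le3n\eta$.

Write $P_{\f x_n}\f w_n=(1-\Pi_n)\f w_n+\f r$, where
\[
\f r=\Pi_{n-1}\f w_n+\frac{\scalar{\f z_n}{\f w_n}}{|\f z_n|^2}\f z_n-\frac{\scalar{\f x_n}{\f w_n}}{|\f x_n|^2}\f x_n.
\]
Then $\f r\perp\f x_n$ and $|\f r|\le|\f w_n|$. As $\f w_n$ is independent of $\Pi_{n-1}$,
\[
\bigl\|\E\bigl(|\f r|^2\f x_n\f x_n^*+\f r\f r^*\bigr)\bigr\|\le C\bigl(n\eta^2+\ell^{-24}\eta\bigr)\le C\psi/\ell^2.
\]
Lemma \ref{lem:BL} gives $[\f r]^2\le C\Psi/\ell^2$.

For the other term we reveal $O\Pi_n$. Let $Y:=\E[O(1-\Pi_n)\,|\,\vartheta,O\Pi_n,Z]$, so that $\|Y\|\le1$. The copies are exchangeable, and hence
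\[
[(1-\Pi_n)\f w_n]^2\le\E|Y\f w_n|^2=\E\tr\bigl(Y\hat\Omega Y^*\bigr),\qquad\hat\Omega:=\frac1n\sum_{j\le n}\f w_j\f w_j^*.
\]
By the matrix Bernstein inequality \cite{Tro}, with probability at least $1-M^{-10}$,
\[
\|\hat\Omega-\Omega\|\le C\Bigl(\frac{\ell^{-24}\eta\log M}n\Bigr)^{1/2}+\frac{C\ell^{-24}\log M}n\le\frac\psi\ell.
\]
Fix such a $\vartheta$, and condition on $O\Pi_n$. The matrix $(1-\Pi_n)\hat\Omega(1-\Pi_n)$ has at most $|A_1|=o(M)$ nonzero eigenvalues. By the min-max principle, they can be labelled by distinct $a\in A_1$ so that the one labelled $a$ is at most $(1+o(1))p_a+\psi/\ell$. Let $\f f_a\in\ker\Pi_n$ be the corresponding orthonormal eigenvectors. The vectors $O\f f_a$ form a uniformly distributed frame in a space of dimension $(1-o(1))M$, and $Y\f f_a$ is the conditional mean of $O\f f_a$ given $Z$. Let $t_a$ be the conditional expectation of $|Y\f f_a|^2$. Lemma \ref{lem:RD} gives
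\[
-\frac M2\sum_a\log\bigl(1-(1-o(1))t_a\bigr)\le(1+o(1))B.
\]
By \eqref{defPhi} and concavity,
\[
\sum_a\bigl((1+o(1))p_a+\psi/\ell\bigr)t_a\le(1+o(1))\Phi(p\f1_{A_1};B)+C\Psi/\ell.
\]
This bounds the conditional expectation of $\tr(Y\hat\Omega Y^*)$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fisher}}
By \eqref{split}, \eqref{tail}, and Lemma \ref{lem:main},
\[
M^{-2}J(Z)\le(1+o(1))\,\E\Bigl[\sum_{a\in A_0}p_a+\Phi(p\f1_{A_1};B)\Bigr]+\ell^{-1/4}\Psi.
\]
Allot $M\log M$ nats to each index in $A_0$. By Lemma \ref{lem:scales} (iii) this costs $o(B)$ in total. So, by concavity, the expression in square brackets is at most $(1+o(1))\Phi(p;B)$. The last term is $o(\Phi(B))$ by Lemma \ref{lem:scales} (iv). \qed

\section{Water-filling: quantization of the principal components}\label{sec:codes}

We now assume that $M^{1-\tau/10}\le B\le B_{\max}$, and we fix a small $\delta>0$.

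\subsection{The protocol}
Let $j:=\lceil B/(\delta M)\rceil$ and $B_0:=(1-\delta)B/j\le\delta M$. Each site computes its biases $p_a$ and chooses integers $n_a\ge0$ with $\sum_{a\le K}n_a=j$ so as to maximize $\sum_ap_at_a$, where $t_a:=1-e^{-2n_aB_0/M}$. Then
\begin{equation}\label{alloc}
(1-3\delta)\,\Phi(p;B)\le\sum_ap_at_a\le\Phi(p;B).
\end{equation}
Indeed, the piecewise linear interpolation of $b\mapsto1-e^{-2b/M}$ at the multiples of $B_0$ is concave and is at least $e^{-2\delta}$ times this function. For the interpolation, the greedy allocation of the budget $jB_0$ is optimal, and it uses only multiples of $B_0$.

For each $a$ with $n_a>0$, the site uses a fresh shared codebook of $\lceil M^2e^{n_aB_0}\rceil$ independent uniform unit vectors. It sends $n_a$ and the index of the first codeword $\f y$ with $\scalar{\f y}{\f\xi_a}\ge\sqrt{t_a}$, or the index $1$ if there is none. This cap has measure at least $M^{-1}(1-t_a)^{M/2}$, so the search fails with probability at most $e^{-M}$. The total length is $(1-\delta)B+O(j\log M)\le B$.

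The centre collects all the transmitted codewords as the columns of a matrix $Y$. It outputs a top eigenvector $\hat{\f v}$ of $YY^*$, chosen uniformly in case of ties. The law of $\hat{\f v}$ is invariant under the rotations that fix $\f v$.

\begin{lemma}\label{lem:protocol}
Fix $\f v$, and suppose that $L\Phi(B)\to\lambda\in(0,\infty)$. Then, with probability $1-o(1)$,
\[
\scalar{\hat{\f v}}{\f v}^2\ge(1-4\delta)\frac\lambda{1+\lambda}.
\]
\end{lemma}
\begin{proof}
All limits in this proof are in probability. By Lemma \ref{lem:scales} (i) and (iv), the number of columns of $Y$ is at most $Lj\le M^{1-\tau/5}$. If no search fails, each column has the form
\[
\f y=\sqrt{t'}\,\f\xi_a+\sqrt{1-t'}\,\f g,\qquad t'\ge t_a,
\]
where the vectors $\f g$ are conditionally independent and uniform on the unit sphere of $\f\xi_a^\perp$. Write $Y=\f v\f b^*+Y_\perp$ with $\f v^*Y_\perp=0$.

By Lemma \ref{lem:envelope} and \eqref{mass}, at each site the selected eigenvectors satisfy
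\begin{equation}\label{smallmass}
\sum_{a:n_a>0}x_a^2\le M^{-\tau/4}
\end{equation}
with high probability. The variables $\sum_at_ax_a^2$ of the different sites are independent. By \eqref{alloc} their mean lies in $[(1-3\delta)\Phi(B),\Phi(B)]$, and by \eqref{smallmass} the variance of their sum is $o(1)$. The sum of $\scalar{\f v}{\f g}^2$ over all columns has mean at most $Lj/(M-1)=o(1)$. Therefore
\begin{equation}\label{blower}
|\f b|^2\ge(1-3\delta)\lambda-o(1).
\end{equation}

Next we show that $\|Y_\perp^*Y_\perp-1\|\to0$. We use that a standard Gaussian matrix $\Gamma$ with $M-1$ rows and $o(M)$ columns satisfies $\|M^{-1}\Gamma^*\Gamma-1\|\to0$; see \cite{DS}. Condition on the pairs $(\Lambda,\f x)$ of all sites. The projections onto $\f v^\perp$ of the selected eigenvectors of site $i$ are rotation invariant. They can therefore be realized as the columns of $\Gamma_i(\Gamma_i^*\Gamma_i)^{-1/2}H_i^{1/2}$, where the $\Gamma_i$ are independent Gaussian matrices and the Gram matrices $H_i$ are uniformly $1+o(1)$ by \eqref{smallmass}. Each $\f g$ can be realized by projecting a further independent Gaussian vector $\f\gamma$ onto $\f\xi_a^\perp$ and normalizing. Then, uniformly over the columns,
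\[
\f y=(\sqrt{t'}+o(1))\,\f\xi_a+(\sqrt{1-t'}+o(1))\,M^{-1/2}\f\gamma.
\]
The claim follows by applying the Gaussian estimate to the concatenation of all $\Gamma_i$ and all $P_{\f v}\f\gamma$.

Finally, write $|\scalar{\hat{\f v}}{\f v}|=\cos\beta$ and $|\f b|=\cot\beta_0$ with $\beta,\beta_0\in[0,\pi/2]$. Testing $Y$ on $\f b$ gives
\[
(1-o(1))\sqrt{1+|\f b|^2}\le\|Y\|=|Y^*\hat{\f v}|\le|\f b|\cos\beta+(1+o(1))\sin\beta.
\]
Hence $\cos(\beta-\beta_0)\to1$, that is, $\scalar{\hat{\f v}}{\f v}^2=|\f b|^2/(1+|\f b|^2)+o(1)$. We conclude using \eqref{blower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:water}}
The upper bound on $\cI(B)$ and the lower bound on $\mathcal R(L,B)$ follow from Proposition \ref{prop:fisher} and Lemma \ref{lem:vantrees}.

For the lower bound on $\cI(B)$, run the protocol with $L=\lceil\delta/\Phi(B)\rceil$ and uniform $\f v$. Since $\Phi(B)\to0$, we have $L\Phi(B)\to\delta$. Given the codebooks, the summaries are independent conditionally on $\f v$. So $I(\f v;\hat{\f v})$ is at most $L$ times the information in one summary, averaged over the codebooks. Now apply Lemma \ref{lem:RD} with $r=1$ to $\f v$ and the pair consisting of $\hat{\f v}$ and the sign of $\scalar{\hat{\f v}}{\f v}$. With Lemma \ref{lem:protocol} we get
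\[
L\,\cI(B)+\log2\ge(1-o(1))\frac M2\bigl(\E|\scalar{\hat{\f v}}{\f v}|\bigr)^2\ge(1-C\delta)\frac{M\delta}2.
\]
As $\delta$ is arbitrary, this proves the formula for $\cI(B)$.

For the upper bound on the risk we may pass to a subsequence along which $L\Phi(B)\to\lambda\in[0,\infty]$. The case $\lambda=0$ is trivial, and the case $0<\lambda<\infty$ is Lemma \ref{lem:protocol}.

Let $\lambda=\infty$. Form $n=(1+o(1))L\Phi(B)$ groups of $\lceil1/\Phi(B)\rceil$ sites each. They yield independent estimators $\hat{\f v}_1,\dots,\hat{\f v}_n$ with $q:=\E\scalar{\hat{\f v}_i}{\f v}^2\ge1/2-C\delta$. Let $\hat{\f v}$ be a top eigenvector of $A:=\frac1n\sum_i\hat{\f v}_i\hat{\f v}_i^*$. By invariance, $\E A=q\f v\f v^*+\frac{1-q}{M-1}P_{\f v}$. Moreover,
\[
\E|P_{\f v}A\f v|^2\le q(1-q)/n,\qquad\E\|A-\E A\|_{\HS}^4\le C/n^2.
\]
If $\|A-\E A\|\le\delta$, then all eigenvalues of $A$ except the largest lie at least $q-3\delta$ below $\scalar{\f v}{A\f v}$. In that case $1-\scalar{\hat{\f v}}{\f v}^2\le|P_{\f v}A\f v|^2/(q-3\delta)^2$. The risk is therefore at most
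\[
\frac{q(1-q)}{n(q-3\delta)^2}+\frac C{\delta^4n^2}\le\frac{1+C\delta+o(1)}{L\Phi(B)}.
\]
This concludes the proof. \qed

\subsection{Proof of Corollary \ref{cor:cost}}
Note that $\E p_1=\E\scalar{\f v}{\f\xi_1}^2$. We claim that every summary, of any length $B$, satisfies
\begin{equation}\label{linearJ}
J(Z)\le(2+o(1))MB\,\E p_1.
\end{equation}
For $B<\log2$ the summary is constant. For $\log2\le B\le B_{\max}$, we use Proposition \ref{prop:fisher} and $\Phi(p;B)\le2Bp_1/M$. For $B>B_{\max}$, we use \eqref{Jtrivial} together with the following bounds from Proposition \ref{prop:bias} and Lemma \ref{lem:envelope}: $\E p_1\ge\E p_K\ge c/(\sigma K)$ in regime (H), and $\E p_1\ge M^{5\tau/4}/(\sigma K)$ in regime (C). Summing \eqref{linearJ} over the sites and applying Lemma \ref{lem:vantrees} gives the lower bound on $\mathcal C(q)$.

For the upper bound, take $B=M/\log M$. Then $\Phi(B)\ge(1-o(1))2B\,\E p_1/M$. By Theorem \ref{thm:water}, $L=(1+o(1))q/((1-q)\Phi(B))$ sites suffice, and $LB$ is at most the claimed value. \qed

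{\small
\begin{thebibliography}{99}

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. \textbf{33} (2005).

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BHO} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, \emph{Lower bounds for learning distributions under communication constraints via Fisher information}, J. Mach. Learn. Res. \textbf{21} (2020).

\bibitem{BO} L.~P. Barnes and A.~\"Ozg\"ur, \emph{Fisher information and mutual information constraints}, arXiv:2102.05802.

\bibitem{Barron} A.~R. Barron, \emph{Entropy and the central limit theorem}, Ann. Probab. \textbf{14} (1986).

\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, and B.~Maurey, \emph{Correlation and Brascamp-Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011). Numbering as in arXiv:0907.2858.

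\bibitem{BEKYY} A.~Bloemendal, L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin, \emph{Isotropic local laws for sample covariance and generalized Wigner matrices}, Electron. J. Probab. \textbf{19} (2014).

\bibitem{BKYY} A.~Bloemendal, A.~Knowles, H.-T. Yau, and J.~Yin, \emph{On the principal components of sample covariance matrices}, Probab. Theory Related Fields \textbf{164} (2016). Numbering as in the arXiv version.

\bibitem{BWZ} C.~Boutsidis, D.~P. Woodruff, and P.~Zhong, \emph{Optimal principal component analysis in distributed and streaming models}, arXiv:1504.06729.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, \emph{Communication lower bounds for statistical estimation problems via a distributed data processing inequality}, Proc. STOC, 2016.

\bibitem{Brown} L.~D. Brown, \emph{A proof of the central limit theorem motivated by the Cram\'er-Rao inequality}, Statistics and Probability: Essays in Honor of C.~R. Rao, North-Holland, 1982.

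\bibitem{CLL} E.~A. Carlen, E.~H. Lieb, and M.~Loss, \emph{A sharp analog of Young's inequality on $S^N$ and related entropy inequalities}, J. Geom. Anal. \textbf{14} (2004).

\bibitem{CGTW} G.~Chechik, A.~Globerson, N.~Tishby, and Y.~Weiss, \emph{Information bottleneck for Gaussian variables}, J. Mach. Learn. Res. \textbf{6} (2005).

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, vol.~I, North-Holland, 2001.

\bibitem{FWWZ} J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, \emph{Distributed estimation of principal eigenspaces}, Ann. Statist. \textbf{47} (2019).

\bibitem{Few} \emph{Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus}, arXiv:2503.03123.

\bibitem{GSS} D.~Garber, O.~Shamir, and N.~Srebro, \emph{Communication-efficient algorithms for distributed stochastic principal component analysis}, arXiv:1702.08169.

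\bibitem{GN} Y.~Geng and C.~Nair, \emph{The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages}, IEEE Trans. Inform. Theory \textbf{60} (2014).

\bibitem{GM} A.~Guionnet and M.~Ma\"ida, \emph{A Fourier view on the $R$-transform and related asymptotics of spherical integrals}, J. Funct. Anal. \textbf{222} (2005).

\bibitem{HK} J.~Husson and J.~Ko, \emph{Spherical integrals of sublinear rank}, arXiv:2208.03642.

\bibitem{Joh} I.~M. Johnstone, \emph{On the distribution of the largest eigenvalue in principal components analysis}, Ann. Statist. \textbf{29} (2001).

\bibitem{Mon} A.~Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. \textbf{19} (2008).

\bibitem{Ooh} Y.~Oohama, \emph{The rate-distortion function for the quadratic Gaussian CEO problem}, IEEE Trans. Inform. Theory \textbf{44} (1998).

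\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000).

\bibitem{Paul} D.~Paul, \emph{Asymptotics of sample eigenstructure for a large dimensional spiked covariance model}, Statist. Sinica \textbf{17} (2007).

\bibitem{PX} E.~Price and Z.~Xun, \emph{Spectral guarantees for adversarial streaming PCA}, arXiv:2408.10332.

\bibitem{RT} P.~Raghavendra and N.~Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA, 2012.

\bibitem{TPB} N.~Tishby, F.~C. Pereira, and W.~Bialek, \emph{The information bottleneck method}, arXiv:physics/0004057.

\bibitem{Tro} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).

\bibitem{Vil} C.~Villani, \emph{Optimal transport: old and new}, Springer, 2009.

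\bibitem{VB} H.~Viswanathan and T.~Berger, \emph{The quadratic Gaussian CEO problem}, IEEE Trans. Inform. Theory \textbf{43} (1997).

\end{thebibliography}
}

\end{document}
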